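# Randomized block conjugate gradient is minimax optimal in matrix-loads and matrix-vector products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Huber, Lin, and Zaid showed that block conjugate gradient, started from the right-hand side together with Gaussian vectors, needs no more passes over the matrix than Nyström preconditioning. We prove a comparison with all adaptive randomized algorithms. Suppose some algorithm, using $t$ passes and $N$ matrix-vector products, solves every system whose eigenvalues are dominated by those of $\mathbf A$. Then the augmented block method solves the system with $\mathbf A$ to the same accuracy using $O(t)$ passes and $O(N)$ products. No logarithmic factors are lost, and the optimal cost is an explicit function of the eigenvalues. We also remove the eigenvalue gaps from the existing convergence bounds. Our upper bounds hold for all regularization parameters simultaneously.

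## 1. Introduction

Let $\mathbf A\in\mathbb R^{d\times d}$ be symmetric positive definite and let $\mathbf b\ne\mathbf 0$. We study the family of systems
$$\mathbf A_\mu\mathbf x=\mathbf b,\qquad \mathbf A_\mu:=\mathbf A+\mu\mathbf I,\qquad\mu\ge0. \tag{1.1}$$
Ridge regression and Gaussian sampling both call for solutions at many values of $\mu$. When $\mathbf A$ is large, the cost is governed by the number of passes over $\mathbf A$, called *matrix-loads*, and by the total number of matrix-vector products. We determine the best possible tradeoff between the two and show that an existing method attains it.

### 1.1. Augmented block-CG

Let $\mathbf\Omega\in\mathbb R^{d\times\ell}$ have independent standard normal entries, and let $m:=\ell+1$. The $t$-th iterate of *augmented block-CG* [5] is the best approximation to $\mathbf A_\mu^{-1}\mathbf b$, in the $\mathbf A_\mu$-norm, from
$$\mathcal K_t(\mathbf A,\mathbf B):=\operatorname{range}[\mathbf B\ \ \mathbf A\mathbf B\ \cdots\ \mathbf A^{t-1}\mathbf B],\qquad \mathbf B=[\mathbf b\ \ \mathbf\Omega].$$
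This space does not depend on $\mu$, so $t$ loads and $mt$ products give the iterates for every $\mu$. The case $m=1$ is the conjugate gradient method (CG).

### 1.2. Computational assumptions

Arithmetic is exact. For $1\le t\le N$, a *$(t,N)$-algorithm* receives the right-hand side and accesses the matrix in at most $t$ loads. In each load it submits some vectors and receives their products with the matrix. It submits at most $N$ vectors in total.

The vectors, and the number used in each load, may be random and may depend on earlier answers. All other computation is free, and the output need not lie in a Krylov subspace. The model includes building a preconditioner from matrix-vector products and then iterating with it.

### 1.3. Notation

The eigenvalues of $\mathbf A$ are $\lambda_1\ge\dots\ge\lambda_d$. We set
$$a_i:=\lambda_i-\lambda_d,\qquad \sigma:=\lambda_d+\mu,\qquad \kappa_{r+1}(\mu):=1+a_{r+1}/\sigma,$$
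with $a_i:=0$ for $i>d$. Thus $\mathbf A_\mu$ has eigenvalues $\sigma+a_i$. With $\|\mathbf x\|_{\mathbf M}^2=\mathbf x^{\mathsf T}\mathbf M\mathbf x$, the relative error of a subspace $\mathcal V$ is
$$\mathcal E(\mathcal V;\mathbf M,\mathbf b):=\min_{\mathbf x\in\mathcal V}\frac{\|\mathbf M^{-1}\mathbf b-\mathbf x\|_{\mathbf M}}{\|\mathbf M^{-1}\mathbf b\|_{\mathbf M}}\le1 .$$
The error of augmented block-CG is $\operatorname{err}_t(\mu):=\mathcal E(\mathcal K_t(\mathbf A,\mathbf B);\mathbf A_\mu,\mathbf b)$. The constants $C,C_0,C_1$, and those implicit in $O(\cdot)$ and $\asymp$, are absolute.

### 1.4. Organization

Section 2 collects background, and Section 3 states the main result. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 compares them with past work. Two calculations are deferred to Appendix A.

## 2. Background

### 2.1. Convergence of CG

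Define the decreasing function
$$\gamma(x):=2\operatorname{arsinh}(x^{-1/2})=\log\frac{\sqrt{1+x}+1}{\sqrt{1+x}-1},\qquad\gamma(0):=\infty .$$
It satisfies
$$\frac2{\sqrt{1+x}}\le\gamma(x)\le\frac2{\sqrt x},\qquad \gamma(cx)\ge\frac{\gamma(x)}{\sqrt c}\quad(c\ge1). \tag{2.1}$$
The degree-$n$ Chebyshev polynomial for $[0,\tau]$ is bounded by $1$ on that interval and has magnitude $\cosh(n\gamma(\tau/\sigma))$ at $-\sigma$. Multiplying it by a polynomial that vanishes at the top $r$ eigenvalues gives the classical bound [1]
$$\operatorname{err}_t(\mu)\le2\exp\big(-(t-r)\gamma(a_{r+1}/\sigma)\big),\qquad t>r. \tag{2.2}$$
This holds for CG, and hence for every $\mathbf\Omega$.

### 2.2. Implicit preconditioning

The main theorem of [5] (Theorem 3.3 there) says that $t$ steps of augmented block-CG are at least as accurate as $t-s$ steps of CG with any preconditioner $(\mathbf I+\mathbf X)^{-1}$ for which $\operatorname{range}(\mathbf X)\subseteq\mathcal K_{s+1}(\mathbf A,\mathbf\Omega)$. Bounds for Nyström approximation then give, with probability at least $1-\delta$,
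$$\operatorname{err}_t(\mu)\le2\exp\Big(-\frac{t-s}{3\sqrt{\kappa_{r+1}(\mu)}}\Big)\quad\text{for all }\mu\ge0 . \tag{2.3}$$
The burn-in is $s=O(\log d)$ when $\ell$ is of order $r\log(1/\delta)$ [5, Theorem 4.2]. For general $\ell$ it is
$$s=O\Big(\frac r\ell\log\frac1\Delta+\log\frac d\delta\Big),$$
where $\Delta$ is the smallest gap between leading eigenvalues divided by $\lambda_1$ [5, Theorem 4.3]. The second bound is vacuous if a leading eigenvalue is repeated.

### 2.3. Random matrices and mixed discriminants

We use three published facts. In the first two, $\mathbf X$ is an $n\times\nu$ standard Gaussian matrix with $\nu\ge n$.

**Fact 2.1** ([7, Theorem II.13], [14, Propositions 10.1 and 10.2]). *Each of the events $\{\sigma_{\max}(\mathbf X)>\sqrt\nu+\sqrt n+u\}$ and $\{\sigma_{\min}(\mathbf X)<\sqrt\nu-\sqrt n-u\}$ has probability at most $e^{-u^2/2}$. Also $\mathbb E\|\mathbf X\|\le\sqrt\nu+\sqrt n$. If $n\ge2$ and $\nu-n\ge2$, then $\mathbb E\|\mathbf X^\dagger\|\le e\sqrt\nu/(\nu-n)$.*

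**Fact 2.2** ([18, Theorems 3.2.10 and 3.2.12]). *Let $\mathbf S=\mathbf X\mathbf X^{\mathsf T}\sim\operatorname{Wishart}(n,\nu)$. For fixed $\mathbf y\neq\mathbf 0$, we have $\|\mathbf y\|^2/(\mathbf y^{\mathsf T}\mathbf S^{-1}\mathbf y)\sim\chi^2_{\nu-n+1}$. If $\mathbf S_{11}$ is the leading $k\times k$ block, then $\mathbf S_{22}-\mathbf S_{21}\mathbf S_{11}^{-1}\mathbf S_{12}$ is $\operatorname{Wishart}(n-k,\nu-k)$ and is independent of $(\mathbf S_{11},\mathbf S_{21})$.*

**Fact 2.3** (Gurvits [13]). *Let $\mathbf M_1,\dots,\mathbf M_n$ be $n\times n$ positive semidefinite matrices. The coefficient of $y_1\cdots y_n$ in $\det(\sum_iy_i\mathbf M_i)$ is at least*
$$\frac{n!}{n^n}\inf_{y_1,\dots,y_n>0}\frac{\det(\sum_iy_i\mathbf M_i)}{y_1\cdots y_n}.$$

## 3. Optimality of augmented block-CG

### 3.1. Comparison with arbitrary algorithms

An algorithm tailored to one system could simply store its solution, so competitors must be tested on a class of systems.

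**Definition 3.1.** The matrices *dominated* by $\mathbf A_\mu$ are
$$\mathcal D(\mathbf A_\mu):=\{\mathbf M=\mathbf M^{\mathsf T}:\ \lambda_d+\mu\le\lambda_i(\mathbf M)\le\lambda_i+\mu\ \text{ for } i=1,\dots,d\}.$$
An algorithm is *$\varepsilon$-accurate* on a class if, for each $\mathbf M$ in the class and each right-hand side, its output has relative $\mathbf M$-norm error at most $\varepsilon$ with probability at least $1/2$.

A guarantee expressed through the condition number, a deflated condition number, or the effective dimension [12] holds on this entire class. A competitor may be designed with knowledge of $\lambda_1,\dots,\lambda_d$, $\mu$, and $\varepsilon$.

The optimal cost is described by the following quantities.

**Definition 3.2.** For block size $m$ and integers $j\ge1$, let
$$\alpha_j:=\min\Big\{a_{j+1},\ \max_{i>mj}\Big(\frac{i}{mj}\Big)^{1/j}a_i\Big\},\qquad
J(\mu,\varepsilon):=\min\big\{j\ge1:\ j\,\gamma(\alpha_j/\sigma)\ge\log(1/\varepsilon)\big\}.$$

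Informally, $\alpha_j$ is the width of the spectrum that remains after $O(j)$ loads. The first term corresponds to removing one eigenvalue per load. The second corresponds to removing $m$ per load, which works only for eigenvalues that stand out from the tail. Since $\alpha_j=0$ once $mj\ge d-1$, the number $J$ is finite.

**Theorem 3.3.** *Fix any $\mathbf A$, $\mathbf b$, and block size $m\ge1$.*

*(a) With probability at least $0.99$, augmented block-CG satisfies*
$$\big\{\forall\mu\ge0,\ \forall\varepsilon\in(0,\tfrac12]:\ \operatorname{err}_{78J(\mu,\varepsilon)}(\mu)\le\varepsilon\big\}.$$
*For a single pair $(\mu,\varepsilon)$, the failure probability is at most $e^{-5J(\mu,\varepsilon)}$.*

*(b) Let $\mu\ge0$ and $\varepsilon\in(0,\frac12]$. If some $(t,mt)$-algorithm is $\varepsilon$-accurate on $\mathcal D(\mathbf A_\mu)$, then $J(\mu,\varepsilon)\le Ct$.*

Taking $m=\lceil N/t\rceil$ gives the comparison stated in the abstract.

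**Corollary 3.4.** *Suppose some $(t,N)$-algorithm is $\varepsilon$-accurate on $\mathcal D(\mathbf A_\mu)$, where $0<\varepsilon\le1/2$. Then, with probability at least $0.99$, augmented block-CG with block size $\lceil N/t\rceil$ solves (1.1) to relative error $\varepsilon$ using $O(t)$ loads and $O(N)$ products.*

Thus no preconditioner built from matrix-vector products, and no schedule of block sizes, improves the worst-case tradeoff by more than a constant factor.

**Remark 3.5.** Corollary 3.4 extends the comparison in [5, Theorem 3.3] to all algorithms and to both cost measures. It does not contain that theorem, which holds for each individual system and each $\mathbf\Omega$ without losing a constant.

### 3.2. Computational cost of outlying eigenvalues

For the class of matrices addressed by (2.3), the optimal cost has a closed form. The calculation is in Appendix A.2.

**Corollary 3.6.** *Let $\kappa\ge2$, $0<\varepsilon\le1/2$, $0\le r\le d-2$, and $1\le m\le d$. Put $Q=\sqrt\kappa\log(1/\varepsilon)$ and $L=\log(d/m)$. The least $t$ for which some $(t,mt)$-algorithm is $\varepsilon$-accurate on all $d\times d$ positive definite matrices with $\lambda_{r+1}/\lambda_d\le\kappa$ satisfies*
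$$t\asymp\min\Big\{\frac dm,\ \ Q+\frac rm+\min\Big\{r,\ \frac{L}{\log(2+L/Q)}\Big\}\Big\}.$$
*Augmented block-CG with block size $m$ attains this order.*

For example, $\kappa=2$, $\varepsilon=1/2$, and $r=m=\lfloor\sqrt d\rfloor$ give $t\asymp\log d/\log\log d$. So the $\log d$ burn-in in (2.3) overstates the cost in this regime, but no algorithm can make the cost independent of $d$.

**Remark 3.7** (Gaussian sampling). The argument in [5, Section 5] shows that if $\operatorname{err}_t(\mu)\le\varepsilon$ for all $\mu\ge0$, then the block-Lanczos approximation to $\mathbf A^{1/2}\mathbf b$ defined there has error at most $\frac\varepsilon2\log(16\lambda_1/\lambda_d)\|\mathbf A^{1/2}\|\|\mathbf b\|$. Since $J(\mu,\varepsilon)\le J(0,\varepsilon)$, this holds after $78J(0,\varepsilon)$ iterations with probability at least $0.99$.

## 4. Probabilistic bounds

Theorem 3.3(a) follows from an explicit bound that involves no eigenvalue gaps and does not depend on the top $r$ eigenvalues.

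**Theorem 4.1.** *Let $\ell\ge10$ and $h=\lfloor\ell/2\rfloor$. Let $r\ge1$, $s\ge r/h$, and $k\ge2$ be integers, and let $\delta\in(0,1)$. Suppose $\tau>0$ satisfies*
$$\tau\ge a_{r+1},\qquad \frac{36\cdot50^s}{h}\sum_{i>r}\Big(\frac{a_i}\tau\Big)^{2k}\le\delta. \tag{4.1}$$
*Then, with probability at least $1-\delta$,*
$$\big\{\forall\mu\ge0,\ \forall t\ge s+k:\ \operatorname{err}_t(\mu)\le4\exp\big(-(t-s-k)\gamma(\tau/\sigma)\big)\big\}.$$

A simple choice of $\tau$ gives a statement of the same form as (2.3).

**Theorem 4.2.** *Let $\ell\ge1$, $0\le r<d$, and $\delta\in(0,1)$. For some*
$$s_0=O\Big(1+\frac r\ell+\log\Big(1+\frac d{\ell\delta}\Big)\Big),$$
*with probability at least $1-\delta$,*
$$\Big\{\forall\mu\ge0,\ \forall t\geq 1:\ \operatorname{err}_t(\mu)\le4\exp\Big(-\frac{t-s_0}{\sqrt{\kappa_{r+1}(\mu)}}\Big)\Big\}.$$

Since $\min\{1,4e^{-x}\}\le2e^{-x/3}$, this implies [5, Theorem 4.3] with the factor $\log(1/\Delta)$ removed. It also triples the rate.

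The proof does not approximate the top eigenspace. That is impossible when an eigenvalue has multiplicity larger than the block size. Instead, we apply a scalar polynomial of degree $O(r/\ell)$ to the solution, and then cancel its leading components with a vector from the Krylov subspace of $\mathbf\Omega$. The polynomial is chosen to be small wherever this cancellation is ill-conditioned.

### 4.1. A random Gram matrix

Throughout this section, $\beta:=9\cdot50^s/h$.

**Lemma 4.3.** *Let $h\ge5$ and $n=sh$. Suppose unit vectors $\mathbf u_1,\dots,\mathbf u_n\in\mathbb R^s$ satisfy*
$$\det\Big(\sum_iy_i\mathbf u_i\mathbf u_i^{\mathsf T}\Big)^h\ge\frac{h^n}2\prod_iy_i\qquad\text{for all }y_1,\dots,y_n>0. \tag{4.2}$$
*Let $\mathbf g_1,\dots,\mathbf g_n\in\mathbb R^{2h}$ be independent standard Gaussian vectors. Then the Gram matrix $\mathbf\Gamma$ of the vectors $\mathbf v_i=\mathbf u_i\otimes\mathbf g_i$ is almost surely invertible, and $\mathbb E\,\mathbf\Gamma^{-1}\preceq\beta\mathbf I$.*

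*Proof.* Split $\mathbf g_j=(\mathbf g_j',\mathbf g_j'')$ into halves, and let $\mathbf\Gamma'$ be the Gram matrix of the vectors $\mathbf v_j'=\mathbf u_j\otimes\mathbf g_j'\in\mathbb R^n$. Fix $i$, and let the subscript $-i$ denote deletion of row and column $i$. We first bound
$$R:=\det\mathbf\Gamma_{-i}/\det\mathbf\Gamma'_{-i}.$$

The coefficient of $y_1\cdots y_n$ in $\det(\sum_jy_j\mathbf M_j)$ is linear in each $\mathbf M_j$. It equals $\det\mathbf\Gamma'$ when $\mathbf M_j=\mathbf v_j'\mathbf v_j'^{\mathsf T}$. By independence, it equals $\mathbb E\det\mathbf\Gamma'$ when $\mathbf M_j=\mathbf u_j\mathbf u_j^{\mathsf T}\otimes\mathbf I_h$. Fact 2.3, (4.2), and $n!/n^n\ge2e^{-n}$ therefore give $\mathbb E\det\mathbf\Gamma'\ge(h/e)^n$.

In particular, $\det\mathbf\Gamma'$ is a nonzero polynomial in the Gaussian entries, so $\mathbf\Gamma\succeq\mathbf\Gamma'\succ\mathbf 0$ almost surely. From $\det\mathbf\Gamma'\le\|\mathbf g_i'\|^2\det\mathbf\Gamma'_{-i}$ and Hadamard's inequality,
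$$\mathbb E\det\mathbf\Gamma'_{-i}\ge h^{n-1}e^{-n},\qquad\mathbb E\det\mathbf\Gamma_{-i}\le(2h)^{n-1}.$$

For a standard normal $z$, we have $(\mathbb E|z|^{-1/2})^4=8.75\ldots<9$. Convexity of $x^{-1/4}$ then gives $\mathbb E(\mathbf g^{\mathsf T}\mathbf M\mathbf g)^{-1/4}\le(9/\operatorname{tr}\mathbf M)^{1/4}$ for standard Gaussian $\mathbf g$ and $\mathbf M\succeq\mathbf 0$. The determinant $\det\mathbf\Gamma'_{-i}$ is a nonnegative quadratic form in each $\mathbf g'_j$, $j\ne i$, and its partial expectations have the same property in the remaining vectors. Integrating one vector at a time yields
$$\mathbb E(\det\mathbf\Gamma'_{-i})^{-1/4}\le\big(9^{n-1}/\mathbb E\det\mathbf\Gamma'_{-i}\big)^{1/4}.$$
By Hölder's inequality,
$$\mathbb ER^{1/5}\le(\mathbb E\det\mathbf\Gamma_{-i})^{1/5}\big(\mathbb E(\det\mathbf\Gamma'_{-i})^{-1/4}\big)^{4/5}\le(18e)^{n/5}\le50^{n/5}.$$
Since $h\ge5$, Jensen's inequality gives
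$$\mathbb ER^{1/h}\le50^{s}. \tag{4.3}$$

Next, let $\mathbf P$ be the orthogonal projector onto the complement of $\operatorname{span}\{\mathbf v_j:j\ne i\}$, and put $\mathbf H=(\mathbf u_i\otimes\mathbf I_{2h})^{\mathsf T}\mathbf P(\mathbf u_i\otimes\mathbf I_{2h})$. Then $\mathbf H$ is independent of $\mathbf g_i$, and
$$1/(\mathbf\Gamma^{-1})_{ii}=\|\mathbf P\mathbf v_i\|^2=\mathbf g_i^{\mathsf T}\mathbf H\mathbf g_i .$$
Let $\mathbf Y$ consist of the last $h$ columns of $\mathbf u_i\otimes\mathbf I_{2h}$; these are orthonormal. Compute the Gram determinant of $\{\mathbf v_j\}_{j\ne i}$ together with these columns, in both orders:
$$\det\mathbf\Gamma_{-i}\,\det(\mathbf Y^{\mathsf T}\mathbf P\mathbf Y)=\det\operatorname{Gram}\{(\mathbf I-\mathbf Y\mathbf Y^{\mathsf T})\mathbf v_j\}_{j\ne i}\ge\det\mathbf\Gamma'_{-i}.$$
The inequality holds because $\mathbf I-\mathbf Y\mathbf Y^{\mathsf T}$ leaves the components $\mathbf v_j'$ unchanged.

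The matrix $\mathbf Y^{\mathsf T}\mathbf P\mathbf Y$ is a principal submatrix of $\mathbf H$. By interlacing, the $h$ largest eigenvalues of $\mathbf H$ have product at least $1/R$. Let $z_1,\dots,z_h$ be the coordinates of $\mathbf g_i$ along the corresponding eigenvectors. The arithmetic–geometric mean inequality gives
$$\mathbf g_i^{\mathsf T}\mathbf H\mathbf g_i\ge hR^{-1/h}\prod_{l=1}^h|z_l|^{2/h}.$$
Given $\{\mathbf g_j\}_{j\ne i}$, the $z_l$ are independent standard normals, and $(\mathbb E|z|^{-2/h})^h\le(\mathbb E|z|^{-1/2})^4<9$. With (4.3), this gives $\mathbb E(\mathbf\Gamma^{-1})_{ii}\le\beta$.

Finally, the symmetries $\mathbf g_i\mapsto-\mathbf g_i$ show that $\mathbb E\,\mathbf\Gamma^{-1}$ is diagonal. ∎

### 4.2. Interpolation without gaps

**Lemma 4.4.** *Let $h\ge5$, $1\le r\le sh$, and $a_1\ge\dots\ge a_r>0$. Let $\mathbf g_1,\dots,\mathbf g_r\in\mathbb R^{2h}$ be independent standard Gaussian vectors. There exist*

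- *a deterministic polynomial $p(x)=\prod_l(1-x/\theta_l)$, with at most $s$ factors and all $\theta_l>0$, and*
- *random polynomials $\mathbf q_1,\dots,\mathbf q_r:\mathbb R\to\mathbb R^{2h}$ of degree less than $s$, depending on the $\mathbf g_i$ and on independent auxiliary randomness,*

*such that almost surely*
$$\mathbf g_j^{\mathsf T}\mathbf q_i(a_j)=p(a_i)\mathbb 1\{i=j\}\qquad(i,j\le r), \tag{4.4}$$
*and, for each fixed $\mathbf c\in\mathbb R^r$ and $z\in[0,a_r]$,*
$$\mathbb E\Big\|\sum_ic_i\mathbf q_i(z)\Big\|^2\le\beta\|\mathbf c\|^2. \tag{4.5}$$

*Proof.* First suppose that no value occurs more than $h$ times. Add distinct nodes larger than $a_1$, each with an auxiliary Gaussian vector, and reindex. We may then assume $r=n:=sh$.

Let $\boldsymbol\phi(x)=(1,x,\dots,x^{s-1})^{\mathsf T}$. For positive weights $w_1,\dots,w_n$, define
$$\Phi(w):=\det\Big(\sum_iw_i\boldsymbol\phi(a_i)\boldsymbol\phi(a_i)^{\mathsf T}\Big)^h\Big/\prod_iw_i .$$
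Each residue class of indices modulo $h$ contains $s$ distinct nodes. Keeping only one class in the sum bounds the determinant below by the product of its weights times a positive squared Vandermonde determinant. Multiplying these $h$ bounds shows that $\inf\Phi>0$. Choose $w$ with $\Phi(w)\le2\inf\Phi$.

Let $\boldsymbol\pi=(\pi_0,\dots,\pi_{s-1})^{\mathsf T}$ be the orthonormal polynomials for the measure $\sum_iw_i\delta_{a_i}$. For all positive $y_i$,
$$\det\Big(\sum_iy_iw_i\boldsymbol\pi(a_i)\boldsymbol\pi(a_i)^{\mathsf T}\Big)^h=\frac{\Phi(y_1w_1,\dots,y_nw_n)}{\Phi(w)}\prod_iy_i\ge\frac12\prod_iy_i .$$
The numbers $\zeta_i=w_i\|\boldsymbol\pi(a_i)\|^2$ sum to $s$, so $\prod_i\zeta_i\le h^{-n}$. Replacing $y_i$ by $y_i/\zeta_i$ proves (4.2) for $\mathbf u_i=\boldsymbol\pi(a_i)/\|\boldsymbol\pi(a_i)\|$.

In the notation of Lemma 4.3, let $\mathbf d_i$ be column $i$ of $[\mathbf v_1\cdots\mathbf v_n]\mathbf\Gamma^{-1}$. Then $\mathbf v_j^{\mathsf T}\mathbf d_i=\mathbb 1\{i=j\}$, and the $\mathbf d_i$ have Gram matrix $\mathbf\Gamma^{-1}$. Define
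$$p(x):=\frac{\boldsymbol\pi(x)^{\mathsf T}\boldsymbol\pi(0)}{\|\boldsymbol\pi(0)\|^2},\qquad
\mathbf q_i(x):=\frac{p(a_i)}{\|\boldsymbol\pi(a_i)\|}\big(\boldsymbol\pi(x)^{\mathsf T}\otimes\mathbf I_{2h}\big)\mathbf d_i .$$
Equation (4.4) follows by substitution.

The zeros of each $\pi_l$ lie in $[a_r,a_1]$. Hence $p$ has degree $s-1$, and $\|\boldsymbol\pi(z)\|\le\|\boldsymbol\pi(0)\|$ for $z\in[0,a_r]$. By the reproducing property of $\boldsymbol\pi(x)^{\mathsf T}\boldsymbol\pi(0)$, the polynomial $p$ is orthogonal to all polynomials of lower degree for the positive measure $\sum_iw_ia_i\delta_{a_i}$. Its zeros are therefore real and positive, and $p(0)=1$.

Cauchy–Schwarz gives $|p(a_i)|/\|\boldsymbol\pi(a_i)\|\le1/\|\boldsymbol\pi(0)\|$. Lemma 4.3 now yields
$$\mathbb E\Big\|\sum_ic_i\mathbf q_i(z)\Big\|^2\le\|\boldsymbol\pi(z)\|^2\,\beta\sum_i\frac{c_i^2p(a_i)^2}{\|\boldsymbol\pi(a_i)\|^2}\le\beta\|\mathbf c\|^2 .$$

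In general, let $\Theta$ be the set of values occurring more than $h$ times. Then $|\Theta|<s$, and at most $(s-|\Theta|)h$ other nodes remain. Apply the construction to those nodes with $s-|\Theta|$ in place of $s$, taking $p=1$ if none remain. Set $\mathbf q_i=\mathbf 0$ when $a_i\in\Theta$. Then multiply $p$ and all the $\mathbf q_i$ by $\prod_{\theta\in\Theta}(1-x/\theta)$. This factor vanishes on $\Theta$ and has magnitude at most $1$ on $[0,a_r]$, so (4.4) and (4.5) hold. ∎

### 4.3. Proofs of the upper bounds

*Proof of Theorem 4.1.* By Gaussian invariance, assume $\mathbf A_\mu=\mathbf D+\sigma\mathbf I$ with $\mathbf D=\operatorname{diag}(a_i)$. Keep $2h$ columns of $\mathbf\Omega$, and call the rows $\mathbf g_j^{\mathsf T}$. If $\mathbf q$ is a vector polynomial of degree less than $t$, then $(\mathbf g_j^{\mathsf T}\mathbf q(a_j))_{j\le d}$ lies in $\mathcal K_t(\mathbf A,\mathbf\Omega)$.

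The case $\mathbf D=\mathbf 0$ is trivial. Otherwise, if $a_r=0$, decrease $r$ to the number of positive $a_i$, which preserves the hypotheses. Take $p$ and $\mathbf q_i$ from Lemma 4.4.

*Step 1: cancel the components above $\tau$.* Put $\tilde p(x)=\prod_l(1-x/\max\{\theta_l,\tau\})$. Comparing factor by factor,
$$|\tilde p|\le1\text{ on }[0,\tau],\qquad|\tilde p|\le|p|\text{ on }[\tau,\infty),\qquad\tilde p(-\sigma)\ge1 .$$
Let $I=\{i:a_i>\tau\}\subseteq\{1,\dots,r\}$. For $i\in I$, write $\tilde p(a_i)=\omega_ip(a_i)$ with $|\omega_i|\le1$. Define $\mathbf c(\sigma)\in\mathbb R^r$ by
$$c_i(\sigma)=\omega_ib_i\Big(\frac\tau{a_i}\Big)^k\frac{\tau+\sigma}{a_i+\sigma}\quad(i\in I),\qquad c_i(\sigma)=0\quad(i\notin I),$$
and define $\mathbf v\in\mathcal K_{s+k}(\mathbf A,\mathbf\Omega)$ by
$$v_j=\frac1{\tau+\sigma}\Big(\frac{a_j}\tau\Big)^k\mathbf g_j^{\mathsf T}\sum_ic_i(\sigma)\mathbf q_i(a_j).$$
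Let $\mathbf x=\mathbf A_\mu^{-1}\mathbf b$. By (4.4), $v_j=\tilde p(a_j)x_j$ for $j\in I$, and $v_j=0$ for the other $j\le r$. The remaining coordinates form the vector $\mathbf v_{>r}=\mathbf L\mathbf c(\sigma)/(\tau+\sigma)$, where $\mathbf L$ has entries $(a_j/\tau)^k\mathbf g_j^{\mathsf T}\mathbf q_i(a_j)$ for $j>r\ge i$.

*Step 2: bound the remaining coordinates for all shifts.* For $j>r$, the vector $\mathbf g_j$ is independent of the $\mathbf q_i$, and $a_j\in[0,a_r]$. By (4.5) and (4.1), every fixed $\mathbf c$ satisfies
$$\mathbb E\|\mathbf L\mathbf c\|^2\le\beta\|\mathbf c\|^2\sum_{j>r}(a_j/\tau)^{2k}\le\frac\delta4\|\mathbf c\|^2 .$$
Set $\eta^2=\sum_{i\in I}b_i^2\tau/a_i$. Since $k\ge2$, for $i\in I$ and $u\ge0$,
$$|c_i'(u)|\le|b_i|\Big(\frac\tau{a_i}\Big)^k\frac{a_i-\tau}{(a_i+u)^2}\le|b_i|\Big(\frac\tau{a_i}\Big)^{1/2}\frac\tau{(\tau+u)^2}.$$
Thus $\|\mathbf c(0)\|\le\eta$ and $\int_0^\infty\|\mathbf c'(u)\|\,du\le\eta$. The random variable
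$$Z:=\|\mathbf L\mathbf c(0)\|+\int_0^\infty\|\mathbf L\mathbf c'(u)\|\,du$$
bounds $\|\mathbf L\mathbf c(\sigma)\|$ for every $\sigma\ge0$. Minkowski's inequality gives $\mathbb EZ^2\le\delta\eta^2$, so $Z\le\eta$ with probability at least $1-\delta$. On this event, for every $\mu\ge0$,
$$\|\mathbf v_{>r}\|_{\mathbf A_\mu}^2\le\frac{\eta^2}{\tau+\sigma}\le\sum_{i\in I}\frac{b_i^2}{a_i+\sigma}\le\|\mathbf x\|_{\mathbf A_\mu}^2 .$$

*Step 3: apply a Chebyshev polynomial.* The vector $\mathbf y=(\tilde p(\mathbf D)\mathbf x-\mathbf v)/\tilde p(-\sigma)$ is supported on coordinates with $a_j\le\tau$, and $\|\mathbf y\|_{\mathbf A_\mu}\le2\|\mathbf x\|_{\mathbf A_\mu}$. Let $\psi$ be the Chebyshev polynomial of degree $t-s-k$ for $[0,\tau]$, scaled so that $\psi(-\sigma)=1$.

The polynomial $1-\psi\tilde p/\tilde p(-\sigma)$ has degree at most $t$ and vanishes at $-\sigma$. Also $\psi(\mathbf D)\mathbf v\in\mathcal K_t(\mathbf A,\mathbf\Omega)$. Hence $\mathbf x-\psi(\mathbf D)\mathbf y\in\mathcal K_t(\mathbf A,\mathbf B)$, and
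$$\operatorname{err}_t(\mu)\le2\max_{[0,\tau]}|\psi|\le4\exp\big(-(t-s-k)\gamma(\tau/\sigma)\big).\qquad∎$$

*Proof of Theorem 4.2.* If $\ell<10$ or $r=0$, use (2.2) with $s_0=r$. Otherwise take $s=\lceil r/h\rceil$ and $\tau=4a_{r+1}+3\lambda_d$. Then $1+\tau/\sigma\le4\kappa_{r+1}(\mu)$, so (2.1) gives $\gamma(\tau/\sigma)\ge\kappa_{r+1}(\mu)^{-1/2}$. Condition (4.1) holds for the least $k\ge2$ with $16^k\ge36\cdot50^sd/(h\delta)$. Set $s_0=s+k$. For $t\le s_0$ the claim is trivial. ∎

*Proof of Theorem 3.3(a).* We claim that for each $j\ge1$, with probability at least $1-e^{-5j}$,
$$\big\{\forall\mu\ge0,\ \forall t\ge20j:\ \operatorname{err}_t(\mu)\le4\exp\big(-t\gamma(\alpha_j/\sigma)/26\big)\big\}. \tag{4.6}$$
If $\alpha_j=a_{j+1}$, this follows from (2.2) with $r=j$. If $m\le10$, it follows from (2.2) with $r=mj$, because $a_{mj+1}\le\alpha_j$.

In the remaining case, $h\ge5$ and $m\le3h$. Apply Theorem 4.1 with $r=mj$, $s=3j$, $k=2j$, $\delta=e^{-5j}$, and any positive $\tau\ge169\alpha_j$. For $i>r$ we have $a_i\le\alpha_j(r/i)^{1/j}$, so
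$$\sum_{i>r}(a_i/\tau)^{4j}\le169^{-4j}\sum_{i>r}(r/i)^4\le169^{-4j}\,r/3\le169^{-4j}hj .$$
Condition (4.1) holds because $36j\le36^j$ and $36\cdot50^3e^5<169^4$. Take $\tau=169\alpha_j$, or let $\tau\downarrow0$ if $\alpha_j=0$. Then (4.6) follows from $t-5j\ge t/2$ and $\gamma(169x)\ge\gamma(x)/13$.

With $j=J(\mu,\varepsilon)$ and $t=78j$, the bound in (4.6) is at most $4\varepsilon^3\le\varepsilon$. Since $\sum_{j\ge1}e^{-5j}<0.01$, a union bound completes the proof. ∎

## 5. Lower bounds

We first bound the accuracy available from the span of the vectors that an algorithm submits. We call this subspace its *query space*.

**Proposition 5.1.** *For every $(T,mT)$-algorithm there are $\mathbf M\in\mathcal D(\mathbf A_\mu)$ and $\mathbf b'\ne\mathbf 0$ on which its query space $\mathcal V$ satisfies, with probability at least $3/4$,*
$$\log\big(1/\mathcal E(\mathcal V;\mathbf M,\mathbf b')\big)\le C_0\big(1+T\gamma(\alpha_{12T}/\sigma)\big).$$

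Iterative refinement turns this into a bound for arbitrary outputs and removes the additive constant.

*Proof of Theorem 3.3(b).* Let $K=\lceil3C_0\rceil$, and repeat the following $2K$ times.

1. Form the best approximation to the solution from the current query space, and its residual. Both are determined by the products already computed. Stop if the residual is zero.
2. Run the given algorithm with this residual as the right-hand side.
3. Submit its output in one further load.

This is a $(T,mT)$-algorithm with $T=2K(t+1)$. On any matrix in $\mathcal D(\mathbf A_\mu)$, a repetition never increases $\mathcal E$, and it multiplies $\mathcal E$ by at most $\varepsilon$ with conditional probability at least $1/2$. Therefore $\mathcal E\le\varepsilon^K$ with probability at least $1/2$.

On the instance of Proposition 5.1, this event intersects the event stated there. Hence $K\log(1/\varepsilon)\le C_0(1+T\gamma(\alpha_{12T}/\sigma))$, and so
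$$T\gamma(\alpha_{12T}/\sigma)\ge3\log(1/\varepsilon)-1\ge\log(1/\varepsilon).$$
It follows that $J(\mu,\varepsilon)\le12T\le48Kt$. ∎

### 5.1. Two limits on adaptive algorithms

The first lemma applies even when the dimension is only a constant multiple of the number of products. It is proved in Appendix A.1.

**Lemma 5.2.** *Let $a>0$ and $n\ge12N\ge12T$. There is a random positive definite $n\times n$ matrix $\mathbf W$ whose spectrum lies in $[1,1+a]$ with probability at least $7/8$, such that the query space of every $(T,N)$-algorithm satisfies*
$$\mathbb E\log\big(1/\mathcal E(\mathcal V;\mathbf W,\mathbf e_1)\big)\le C_1(1+T\gamma(a)).$$

The second is a form of the block Krylov reduction of Chewi et al. [6]. We need only a containment of subspaces, which has a short proof.

**Lemma 5.3.** *Fix $\mathbf M$ and $\mathbf b'$. Run a $(T,N)$-algorithm on $(\mathbf U^{\mathsf T}\mathbf M\mathbf U,\mathbf U^{\mathsf T}\mathbf b')$, where $\mathbf U$ is a Haar orthogonal matrix. The run can be coupled with a $d\times N$ standard Gaussian matrix $\mathbf Z$ so that its query space satisfies $\mathbf U\mathcal V\subseteq\mathcal K_T(\mathbf M,[\mathbf b'\ \mathbf Z])$.*

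*Proof.* Reveal $\mathbf U$ gradually. Maintain a subspace $\mathcal S$, initially zero, on which $\mathbf U$ is known. Conditionally on the history, $\mathbf U$ maps $\mathcal S^\perp$ to $(\mathbf U\mathcal S)^\perp$ by a uniformly random isometry.

To reveal $\mathbf U\mathbf v$ for $\mathbf v\notin\mathcal S$, map the normalized component of $\mathbf v$ in $\mathcal S^\perp$ to the normalized projection of an unused column of $\mathbf Z$ onto $(\mathbf U\mathcal S)^\perp$. Then add $\mathbf v$ to $\mathcal S$. To reveal $\mathbf U^{\mathsf T}\mathbf w$, proceed symmetrically using separate randomness; this adds $\mathbf w$ to $\mathbf U\mathcal S$. Both operations sample from the correct conditional law and preserve the stated property.

First reveal $\mathbf U^{\mathsf T}\mathbf b'$. In each load, reveal $\mathbf U\mathbf v$ for all submitted $\mathbf v$, and then reveal the answers $\mathbf U^{\mathsf T}(\mathbf M\mathbf U\mathbf v)$. By induction, $\mathbf U\mathcal S\subseteq\mathcal K_j(\mathbf M,[\mathbf b'\ \mathbf Z])$ after the submissions of load $j$, and $\mathbf U\mathcal S\subseteq\mathcal K_{j+1}(\mathbf M,[\mathbf b'\ \mathbf Z])$ after its answers. At most $N$ columns of $\mathbf Z$ are used. ∎

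### 5.2. Hard instances

*Proof of Proposition 5.1.* By averaging, it suffices to give a random instance that, with probability at least $3/4$, both lies in $\mathcal D(\mathbf A_\mu)$ and satisfies the bound.

Put $N=mT$, $j=12T$, and $\alpha=\alpha_j$. We may assume $\alpha>0$. By Definition 3.2, $a_{j+1}\ge\alpha$, and there is an index $n$ with $mj<n<d$ and $(n/(mj))^{1/j}a_n\ge\alpha$. Let $\rho=\alpha/a_n$, so that $n\ge mj\rho^j$.

*Case 1: $\rho\le11$.* Take $\mathbf W$ from Lemma 5.2 with $a=a_n/\sigma$. Set $\mathbf M=\sigma(\mathbf W\oplus\mathbf I_{d-n})$ and $\mathbf b'=\mathbf e_1$. Then $\mathbf M\in\mathcal D(\mathbf A_\mu)$ with probability at least $7/8$.

Products with $\mathbf M$ can be simulated by products with $\mathbf W$, and projecting $\mathcal V$ onto the first $n$ coordinates cannot increase its error. Markov's inequality gives $\log(1/\mathcal E)\le8C_1(1+T\gamma(a))$ with probability at least $7/8$. Finally, $\gamma(a)\le\sqrt{11}\,\gamma(\alpha/\sigma)$ by (2.1).

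*Case 2: $\rho>11$.* We hide a worst-case problem for CG behind eigenvalues of high multiplicity. Let $n_*=\lceil m\rho^{5T}\rceil$ and $\mathbf M=\sigma\mathbf I+\mathbf D$, where the diagonal matrix $\mathbf D$ has the following entries:

- the Chebyshev extreme points $\theta_i=\frac\alpha2(1+\cos(i\pi/T))$ for $0\le i\le T$, once each;
- the points $\xi_l=a_n(1-\frac l{2T})$ for $0\le l<T$, each $n_*$ times;
- zeros in the remaining positions.

The first two groups contain at most $4mT\rho^{5T}\le n$ entries. At most $T+1$ entries exceed $a_n$, and none exceeds $\alpha\le a_{T+1}$. So $\mathbf M$ and all its orthogonal conjugates lie in $\mathcal D(\mathbf A_\mu)$.

Let $L_i$ be the Lagrange basis polynomials for the $\theta_i$. The signs of $L_i(-\sigma)$ alternate, as do the values of the Chebyshev polynomial at the $\theta_i$. Hence
$$\Lambda:=\sum_i|L_i(-\sigma)|=\cosh(T\gamma(\alpha/\sigma)).$$
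Set $w_i=|L_i(-\sigma)|/\Lambda$. Let $\mathbf b'$ have entries $\sqrt{w_i(\theta_i+\sigma)}$ on the first group and zeros elsewhere. Then $\mathbf x=\mathbf M^{-1}\mathbf b'$ has $\|\mathbf x\|_{\mathbf M}=1$. If $\deg p\le T$ and $p(-\sigma)=1$, interpolation and Cauchy–Schwarz give
$$1\le\Lambda\sum_iw_i|p(\theta_i)|\le\Lambda\|p(\mathbf D)\mathbf x\|_{\mathbf M}. \tag{5.1}$$

Rotate this instance as in Lemma 5.3. Let $\mathbf G$ contain the rows of $\mathbf Z$ in the first group, and let $\mathbf Z_l$ contain the rows belonging to $\xi_l$. Markov's inequality gives $\|\mathbf G\|_F^2\le16TN$ with probability at least $7/8$. Since $n_*\ge16N$, Fact 2.1 gives $\sigma_{\min}(\mathbf Z_l)\ge\sqrt{n_*}/2$ for all $l$, except with probability at most $Te^{-n_*/32}\le1/8$. Assume both events hold.

Every $\mathbf v\in\mathcal K_T(\mathbf M,\mathbf Z)$ has entries $\mathbf z_i^{\mathsf T}\mathbf q(D_{ii})$, where $\mathbf z_i^{\mathsf T}$ are the rows of $\mathbf Z$ and $\mathbf q$ is a vector polynomial of degree less than $T$. Let $q_*=\max_l\|\mathbf q(\xi_l)\|$. Lagrange interpolation at the equally spaced points $\xi_l$ gives, for $x\in[0,\alpha]$,
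$$\|\mathbf q(x)\|\le q_*\sum_{l=0}^{T-1}\frac{(2T\rho)^{T-1}}{l!\,(T-1-l)!}=q_*\frac{(4T\rho)^{T-1}}{(T-1)!}\le q_*(4e\rho)^{T-1}\le q_*\rho^{2T-2}.$$
Write $\mathbf v_\theta$ and $\mathbf v_\xi$ for the parts of $\mathbf v$ in the first two groups. Then
$$\|\mathbf v_\theta\|_{\mathbf M}^2\le(\sigma+\alpha)\,16mT^2\rho^{4T-4}q_*^2,\qquad
\|\mathbf v_\xi\|_{\mathbf M}^2\ge\Big(\sigma+\frac{a_n}2\Big)\frac{n_*}4q_*^2 .$$
We have $(\sigma+\alpha)/(\sigma+a_n/2)\le2\rho$ and $128T^2\rho^{4T-3}\le\rho^{5T}$. Therefore $\|\mathbf v_\theta\|_{\mathbf M}\le\|\mathbf v_\xi\|_{\mathbf M}$.

The error of any vector in $\mathcal K_T(\mathbf M,[\mathbf b'\ \mathbf Z])$ has the form $p(\mathbf D)\mathbf x-\mathbf v$, with $p$ as in (5.1) and $\mathbf v$ as above. Its squared $\mathbf M$-norm is at least
$$\|p(\mathbf D)\mathbf x-\mathbf v_\theta\|_{\mathbf M}^2+\|\mathbf v_\theta\|_{\mathbf M}^2\ge\tfrac12\|p(\mathbf D)\mathbf x\|_{\mathbf M}^2\ge\frac1{2\Lambda^2}.$$
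By Lemma 5.3, $\log(1/\mathcal E)\le1+T\gamma(\alpha/\sigma)$ on the rotated instance with probability at least $3/4$. ∎

## 6. Discussion and comparison with past work

Block-CG is due to O'Leary [19], whose analysis already uses the additional columns to cancel selected eigencomponents. The augmented method studied here, and the aim of bounds that are uniform in $\mu$, come from [5]. That paper suggests that a direct analysis might avoid the difficulties which repeated eigenvalues cause for low-rank approximation. Theorems 4.1 and 4.2 confirm this.

The small-block bound in [5] rests on [4], which builds on [17]. Kressner and Shao [15] bound the angle between a block Krylov subspace and an $r$-dimensional invariant subspace using an $\ell$-th order gap, with the sharp exponent $r/\ell-1$ and a prefactor exponential in $r$. Some gap dependence is unavoidable for that problem. The polynomial $p$ in Lemma 4.4 is what removes it for linear systems.

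The use of negative determinant moments with Hölder's inequality in Lemma 4.3 also appears in [15]. Our comparison of $h$ columns with $2h$ columns lets us take an $h$-th root, reducing the loss from $e^{O(r)}$ to $e^{O(r/\ell)}$. The weights in Lemma 4.4 put the moment vectors in an approximate form of the radial isotropic position of Barthe and Forster [2, 11].

For sequential randomized algorithms, Dereziński, Epperly, and Meyer [8] and Shamir [20] prove the lower bound $\Omega(\sqrt\kappa\log(1/\varepsilon))$ in sufficiently large dimension. Iterative refinement is also used in [8]. Sequential lower bounds that account for outliers or spectral decay appear in [8, 9, 16]. These results count products. Theorem 3.3 treats loads and products jointly, for every eigenvalue profile and in every dimension.

The hidden Wishart technique behind Lemma 5.2 is due to Braverman et al. [3]. Logarithmic costs of locating planted directions were established in [21], and polynomial reductions are used for parallel Gaussian sampling in [10].

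## 7. Outlook

Our lower bound is a worst case over $\mathcal D(\mathbf A_\mu)$. Interior clusters or isolated small eigenvalues can make a particular system much easier than this. We do not know whether Corollary 3.4 remains true if competitors need only succeed on matrices with exactly the spectrum of $\mathbf A_\mu$. The constant in Theorem 3.3(b) is large, and we have not tried to optimize it. We also have not addressed orthogonalization costs or finite precision.

## Appendix A. Omitted proofs

### A.1. Proof of Lemma 5.2

We take $\mathbf W$ to be a deterministic multiple of a $\operatorname{Wishart}(n,n+f)$ matrix, with $f\ge2$ chosen below. Scaling does not affect $\mathcal E$, so we ignore it until the last step. By conditioning on the algorithm's random choices, we may assume it is deterministic.

*The state after each load.* Let $\mathbf V$ and $\mathbf V_\perp$ be orthonormal bases for the current query space and its complement, chosen as functions of the history. Write
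$$\mathbf W=\mathbf W\mathbf V(\mathbf V^{\mathsf T}\mathbf W\mathbf V)^{-1}\mathbf V^{\mathsf T}\mathbf W+\mathbf V_\perp\mathbf S\mathbf V_\perp^{\mathsf T},\qquad
\mathbf e_1-\mathbf W\mathbf V(\mathbf V^{\mathsf T}\mathbf W\mathbf V)^{-1}\mathbf V^{\mathsf T}\mathbf e_1=\mathbf V_\perp\mathbf y .$$
Here $\mathbf S$ is a Schur complement, of order $n_0$ say, and $\mathbf y$ represents the residual. The squared $\mathbf W$-norm error of the best approximation from the query space is $\mathbf y^{\mathsf T}\mathbf S^{-1}\mathbf y$. The vector $\mathbf y$ and the first summand of $\mathbf W$ are known, so further products with $\mathbf W$ are equivalent to products with $\mathbf S$.

Given the history, $\mathbf S\sim\operatorname{Wishart}(n_0,n_0+f)$. To see this inductively, rotate so that the new query directions are the first $n_0-n_1$ coordinates. The load reveals $\mathbf S_{11}$ and $\mathbf S_{21}$. The next Schur complement has order $n_1$ and has the asserted law by Fact 2.2. The next residual is
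$$\mathbf y'=\mathbf y_2-\mathbf S_{21}\mathbf S_{11}^{-1}\mathbf y_1 .$$

*Progress in one load.* A load with no new directions changes nothing. Otherwise, write $\mathbf S=\mathbf X\mathbf X^{\mathsf T}$ and condition on the first $n_0-n_1$ rows of $\mathbf X$. Then $\mathbf S_{21}\mathbf S_{11}^{-1}\mathbf y_1$ is a centered Gaussian vector with covariance $(\mathbf y_1^{\mathsf T}\mathbf S_{11}^{-1}\mathbf y_1)\mathbf I$. By Fact 2.2, given the history,
$$\mathbf y'\overset d=\mathbf y_2+\|\mathbf y_1\|\sqrt F\,\mathbf u,\qquad F=\chi^2_{n_1}/\chi^2_{n_1+f+1},$$
where $\mathbf u$ is uniform on the unit sphere of $\mathbb R^{n_1}$, and $\mathbf u$ and the two $\chi^2$ variables are independent. Thus
$$\|\mathbf y'\|^2\overset d=(\|\mathbf y_2\|^2+F\|\mathbf y_1\|^2)(1+cu_1),$$
with $c\in[0,1]$ independent of $\mathbf u$. Concavity of the logarithm and Jensen's inequality give
$$\mathbb E\log\frac{\|\mathbf y_2\|^2+F\|\mathbf y_1\|^2}{\|\mathbf y\|^2}\ge\frac{\|\mathbf y_1\|^2}{\|\mathbf y\|^2}\mathbb E\log F\ge-\log\mathbb EF^{-1}=-\log\frac{n_1+f+1}{n_1-2}.$$
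By symmetry of $u_1$,
$$\mathbb E\log(1+cu_1)\ge\tfrac12\mathbb E\log(1-u_1^2)\ge-\tfrac12\log\mathbb E\frac1{1-u_1^2}=-\tfrac12\log\frac{n_1-2}{n_1-3}.$$
Since $n_1-3\ge n-N-3\ge n/2$, one load decreases $\log\|\mathbf y\|^2$ by at most $\log(1+2(f+4)/n)$ in conditional expectation.

The ratio $\|\mathbf y\|^2/(\mathbf y^{\mathsf T}\mathbf S^{-1}\mathbf y)$ has law $\chi^2_{f+1}$ both initially and finally, so its expected logarithm cancels. Summing over the loads gives
$$\mathbb E\log(1/\mathcal E^2)\le T\log\Big(1+\frac{2(f+4)}n\Big). \tag{A.1}$$

*Choice of $f$.* Let $\nu=n+f$. It suffices to confine the singular values of an $n\times\nu$ Gaussian matrix, with probability at least $7/8$, to a deterministic interval whose endpoints have ratio at most $\sqrt{1+a}$. We then scale $\mathbf W$ accordingly.

If $\sqrt a\ge2800$, take $f=\lceil2800n/\sqrt a\rceil+1$. Fact 2.1 and Markov's inequality give the interval $[f/(16e\sqrt\nu),\,32\sqrt\nu]$. Its endpoint ratio is at most $1400(1+n/f)\le\sqrt a$. The right side of (A.1) is at most $T(5600/\sqrt a+12/n)=O(1+T\gamma(a))$.

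If $\sqrt a<2800$, take $\nu=\lceil4ne^{2\gamma(a)}\rceil$. Fact 2.1 gives the interval $[\sqrt\nu-2\sqrt n,\sqrt\nu+2\sqrt n]$ with probability at least $1-2e^{-n/2}\ge7/8$. Its endpoint ratio is at most $(e^{\gamma(a)}+1)/(e^{\gamma(a)}-1)=\sqrt{1+a}$. The right side of (A.1) is at most $T(2\gamma(a)+\log8)$. This is $O(T\gamma(a))$ because $\gamma(a)\ge\gamma(2800^2)$. ∎

### A.2. Proof of Corollary 3.6

Consider the matrix with $\lambda_d=1$, $a_i=H$ for $i\le r$, and $a_i=\kappa-1$ for $r<i<d$. Take $H\ge\kappa$ so large that $d\gamma(H)<\log(1/\varepsilon)$. Every matrix it dominates belongs to the class in the corollary. Conversely, each member of that class, scaled to have $\lambda_d=1$, is dominated by it for large enough $H$. Since $J$ is monotone in the $a_i$, Theorem 3.3 reduces the claim to computing $J(0,\varepsilon)$ for this matrix.

An integer $j$ satisfies the inequality defining $J$ whenever $mj\ge d-1$. For smaller $j$, it does so exactly when one of the following holds:

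- $j\ge r$ and $j\gamma(\kappa-1)\ge\log(1/\varepsilon)$;
- $mj\ge r$ and $j\gamma\big((\kappa-1)(\tfrac{d-1}{mj})^{1/j}\big)\ge\log(1/\varepsilon)$.

We have $\gamma(x)\asymp x^{-1/2}$ for $x\ge1$, and $(\frac{d-1}{mj})^{1/j}\asymp e^{L/j}$. Up to absolute factors multiplying $Q$, the two alternatives therefore read $j\ge\max\{r,Q\}$ and $j\ge\max\{r/m,Qe^{L/(2j)}\}$.

Let $j_0$ solve $j_0=Qe^{L/(2j_0)}$. Then $u=j_0/Q$ solves $u\log u=L/(2Q)$, so
$$j_0\asymp Q+\frac{L}{\log(2+L/Q)}.$$
Changing $Q$ by a constant factor changes $j_0$ by at most that factor. Rounding to integers is harmless because $Q\ge\sqrt2\log2$ and $d/m\ge1$. Hence
$$J(0,\varepsilon)\asymp\min\{d/m,\ r+Q,\ r/m+j_0\},$$
which is equivalent to the stated formula. ∎
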